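\documentclass[preprint,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{Definition}{Definition}[section]
\newcommand{\bb}{\begin{bmatrix}}
\newcommand{\eb}{\end{bmatrix}}
\newcommand{\In}{\operatorname{In}}
\newcommand{\Ker}{\operatorname{Ker}}
\newcommand{\Ran}{\operatorname{Ran}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\dom}{\operatorname{dom}(\mathcal{R})}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\U}{\mathcal{U}}

\begin{document}

\begin{frontmatter}
\title{On the attainable inertias of the conjugate discrete-time Riccati equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chiang showed, under a nonsingularity assumption, that a conjugate discrete-time Riccati equation $X=\mathcal R(X)$ cannot have both a solution with $R_X=R+B^H\overline XB>0$ and a solution with $R_X<0$. In this paper we ask which pairs $(p,q)$ occur as the total numbers of positive and negative eigenvalues of $R_X$ and of the residual $\mathcal R(X)-X$. For the Hermitian matrices $X$ whose residual is observable along the closed loop, we give a complete answer for every rank of the residual, assuming only that $R$ is nonsingular. The pairs fill an explicit polygon, determined by inertias on the unit circle and by the geometric multiplicities of a symplectic pencil. The proof rests on a local--global principle: a Hermitian Laurent polynomial matrix has a zero-free factorization $W^\sim JW$, with prescribed signature matrix $J$ and with no excess in the column degrees, if and only if no single point of the Riemann sphere obstructs it. Both results also hold in the standard complex and real settings. For conjugate equations whose pencil has simple eigenvalues, we determine all pairs with nonzero residual without assuming observability. For an open dense set of coefficients this gives a formula for the least rank of a change of the constant term that makes the equation solvable.
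\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec1}

We study the conjugate discrete-time algebraic Riccati equation (CDARE)
\begin{equation}\label{cdare}
X=\mathcal R(X):=A^H\overline XA-A^H\overline XBR_X^{-1}B^H\overline XA+H=A^H\overline X(I+G\overline X)^{-1}A+H .
\end{equation}
Here $n,m\ge1$, $A\in\C^{n\times n}$, $B\in\C^{n\times m}$, $H\in\mathbb H_n$, and $R\in\mathbb H_m$ is nonsingular, where $\mathbb H_\ell$ is the space of Hermitian matrices of order $\ell$. We write $G:=BR^{-1}B^H$ and $R_X:=R+B^H\overline XB$. The unknown ranges over $\dom:=\{X\in\mathbb H_n\mid\det R_X\ne0\}$. Its \emph{residual} and its \emph{closed-loop matrix} are
\[
\D(X):=\mathcal R(X)-X,\qquad T_X:=(I+G\overline X)^{-1}A .
\]

Equation \eqref{cdare} governs the linear quadratic control of the antilinear system $x_{k+1}=A\overline x_k+B\overline u_k$; see \cite{WZ}. Its maximal solution was constructed in \cite{FC,CF} and further extremal solutions in \cite{Chiang}. The main constructions require a matrix with $R_X>0$ and $\D(X)\ge0$, or one with $R_X<0$ and $\D(X)\le0$. Chiang also found that some sign patterns are impossible. If $H\in\dom$, solutions with $R_X>0$ and with $R_X<0$ do not coexist \cite[Theorem 4.1]{Chiang}. If $R>0$ and $H\ge0$, then $\D(X)\le0$ forces $R_X>0$ \cite[Corollary 3.1]{Chiang}.

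Let $\In(M)=(\pi(M),\nu(M),\zeta(M))$ count the positive, negative and zero eigenvalues of a Hermitian matrix $M$, and put
\[
p(X):=\pi(R_X)+\pi(\D(X)),\qquad q(X):=\nu(R_X)+\nu(\D(X)).
\]
The two hypotheses above read $q(X)=0$ and $p(X)=0$, and $X$ is a solution exactly when $p(X)+q(X)=m$. The exclusion results are therefore first steps toward the determination of
\[
\mathbb I:=\{(p(X),q(X))\mid X\in\dom\}.
\]
This set also measures how far \eqref{cdare} is from being solvable. We have $p(X)+q(X)-m=\rank\D(X)$, and $X$ solves the equation with constant term $H-\D(X)$. Hence $\mathbb I$ determines the least rank $\varrho$ of a Hermitian change of $H$ that makes \eqref{cdare} solvable.

The natural constraints on $\mathbb I$ come from the frequency domain. Put $\mathbf A:=\left[\begin{smallmatrix}0&A\\ \overline A&0\end{smallmatrix}\right]$, $\mathbf G:=G\oplus\overline G$, $\mathbf H:=\overline H\oplus H$ and
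\[
K(z):=\bb-\mathbf G&z\mathbf A-I\\ z^{-1}\mathbf A^H-I&\mathbf H\eb,\qquad
L(z):=\bb-\mathbf G&z\mathbf A-I\\ \mathbf A^H-zI&z\mathbf H\eb .
\]
The matrix $K(z)$ is Hermitian for $|z|=1$. The pencil $L$ is a form of the symplectic pencil of the standard Riccati equation with coefficients $\mathbf A,\mathbf G,\mathbf H$. Define
\begin{equation}\label{counts}
\pi_z:=\pi(K(z))-2(n-\pi(R)),\quad \nu_z:=\nu(K(z))-2(n-\nu(R))\quad(|z|=1),\qquad \zeta_z:=\dim\Ker L(z)\quad(|z|\le1).
\end{equation}
If $|z|=1$ and $I-z\mathbf A$ is nonsingular, Lemma~\ref{inertia} shows that $(\pi_z,\nu_z,\zeta_z)$ is the inertia of the Popov function
\[
(R\oplus\overline R)+(B\oplus\overline B)^H(I-z\mathbf A)^{-H}\mathbf H(I-z\mathbf A)^{-1}(B\oplus\overline B).
\]
One may hope that the numbers \eqref{counts} determine $\mathbb I$. In general they do not.

\begin{example}\label{ex1}
Let $n=m=2$, $A=\operatorname{diag}(1,2)$, $B=I$ and $H=-R=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$. Then $\det L(z)=(4z^4+1)(z^4+4)$ has simple zeros, and $(\pi_z,\nu_z,\zeta_z)=(2,2,0)$ on the unit circle. For $X=\left[\begin{smallmatrix}s&c\\ \bar c&t\end{smallmatrix}\right]$ with $\delta:=|1-c|^2-st\ne0$, the residual has the entries
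\[
\D_{11}=s\Big(\frac1\delta-1\Big),\qquad \D_{22}=t\Big(\frac4\delta-1\Big),\qquad \D_{12}=1-c+\frac{2(st+\bar c(1-c))}{\delta}.
\]
A solution would satisfy $st=0$ and then $|1-c|^2+2\bar c=0$, so that $c$ is real and $1+c^2=0$. Thus no solution exists. If we take $A=\left[\begin{smallmatrix}1&1\\-1&1\end{smallmatrix}\right]$ and $H=0$ instead, all the numbers \eqref{counts} stay the same, and $X=0$ is a solution.

The first equation only narrowly fails to be solvable: its residual has rank one when $c=0$ and $(st)^2+3st+1=0$.
\end{example}

We shall see that such failures are caused entirely by matrices that satisfy the equation along a whole closed-loop trajectory. Let $\tau_X$ be the antilinear map $x\mapsto\overline{T_Xx}$.

\begin{Definition}
A matrix $X\in\dom$ is \emph{observable} if $\Ker\D(X)$ contains no nonzero $\tau_X$-invariant subspace. The set of pairs $(p(X),q(X))$ with $X$ observable is denoted by $\mathbb I_{\rm ob}$.
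\end{Definition}

Our main result, Theorem~\ref{main}, states that for every CDARE \eqref{cdare}
\begin{equation}\label{answer}
\mathbb I_{\rm ob}=\{(p,q)\in\mathbb Z^2\mid p\ge p_*,\ q\ge q_*,\ r_*\le p+q-m\le n\},
\end{equation}
where
\begin{equation}\label{stars}
p_*:=\Big\lceil\tfrac12\max_{|z|=1}(\pi_z+\zeta_z)\Big\rceil,\qquad
q_*:=\Big\lceil\tfrac12\max_{|z|=1}(\nu_z+\zeta_z)\Big\rceil,\qquad
r_*:=\Big\lceil\tfrac12\max_{|z|\le1}\zeta_z\Big\rceil .
\end{equation}
No controllability, stabilizability or definiteness is assumed. The matrix $A$ may be singular, and $L$ may be a singular pencil or have any Jordan structure. The theorem is deduced from a local--global principle for indefinite factorizations of polynomial matrices (Theorem~\ref{factor}). Table~\ref{tab} lists the consequences for arbitrary $X$, in terms of
\[
p_0:=\Big\lceil\tfrac12\max_{|z|=1}\pi_z\Big\rceil,\qquad q_0:=\Big\lceil\tfrac12\max_{|z|=1}\nu_z\Big\rceil,\qquad
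\mathbb I_0:=\{(p,q)\in\mathbb Z^2\mid p\ge p_0,\ q\ge q_0,\ p+q\le m+n\}.
\]

\begin{table}[h]
\centering
\begin{tabular}{l|l|l}
\hline
Coefficients & Attainable pairs & Least rank $\varrho$\\
\hline\hline
arbitrary & $\mathbb I_{\rm ob}\subseteq\mathbb I\subseteq\mathbb I_0$, and \eqref{answer} & $p_0+q_0-m\le\varrho\le\max\{r_*,p_*+q_*-m\}$\\
$\det L$ has simple zeros & $\mathbb I$ and $\mathbb I_0$ agree where $p+q>m$ & $\varrho=p_0+q_0-m$ if this is positive, else $\varrho\le1$\\
an open dense set & $\mathbb I=\mathbb I_0$ & $\varrho=p_0+q_0-m$\\
\hline
\end{tabular}
\caption{The results of Section~\ref{sec4}.}\label{tab}
\end{table}

The closest earlier work concerns equations without conjugation. The vertex $(m+n,0)$ is the subject of the strict Kalman--Yakubovich--Popov lemma \cite{Rantzer}. Kissi \cite{Kissi} treated strict continuous-time Riccati inequalities with an indefinite quadratic term. A related pointwise criterion, for neutral subspaces of two Hermitian forms, is due to Li and Sze \cite{LS}. Strict inequalities correspond to the edge $p+q=m+n$, where the condition on $X$ is open. At the other extreme, $p+q=m$, lies the theory of Lagrangian invariant subspaces \cite{LR}. Our concern is the range in between, where $X$ must satisfy equations and indefinite sign conditions at once. For positive Popov functions and $q=0$, the link between residuals and zeros of spectral factors is studied in \cite{LMP}.

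Square factorizations of self-adjoint matrix polynomials of constant signature were obtained in \cite{GLR}. Ran and Rodman \cite{RR} found the least size of the middle factor for variable signature. To our knowledge, a criterion that prescribes both the signature and the sharp column degrees is new for variable signature, even without conjugation. Its form was suggested by Nikulin's theorem on primitive embeddings of integral lattices \cite{Nikulin}. The proof borders the given matrix, in the spirit of Darlington synthesis, and then applies classical Wiener--Hopf factorization.

Section~\ref{sec2} collects the tools. The factorization theorem is proved in Section~\ref{sec3} and applied to the CDARE in Section~\ref{sec4}. Section~\ref{sec5} treats the standard complex and real settings, and Section~\ref{sec6} states what remains open.

\section{Preliminaries}\label{sec2}

\subsection{Three elementary lemmas}

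We use freely that inertia is additive on Schur complements. The restriction of a Hermitian form $M$ to a subspace $\mathcal Y$ is $M|_{\mathcal Y}$, and $M^\dagger$ is the Moore--Penrose inverse. The following formulas are standard; see, e.g., \cite{Maddocks}.

\begin{Lemma}\label{inertia}
\begin{enumerate}
\item If $N\in\C^{n\times n}$ is nonsingular and $Y\in\mathbb H_n$, then
\[
\In\bb-G&N\\N^H&Y\eb+\In(R)=(n,n,0)+\In(R+B^HN^{-H}YN^{-1}B).
\]
\item Let $M\in\mathbb H_k$ have inertia $(\pi,\nu,\zeta)$, and let $F\in\C^{k\times l}$ be such that $[M\ F]$ has full row rank. Then $\mathcal Y:=\{y\mid Fy\in\Ran M\}$ has dimension $l-\zeta$, and for all $Y\in\mathbb H_l$
\[
\In\bb M&F\\F^H&Y\eb=(\pi+\zeta,\nu+\zeta,0)+\In\big((Y-F^HM^\dagger F)|_{\mathcal Y}\big).
\]
\item If $M_t=M+tE+O(t^2)$ is Hermitian, then $\pi(M_t)\ge\pi(M)+\pi(tE|_{\Ker M})$ for small real $t$. The same holds for $\nu$.
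\end{enumerate}
\end{Lemma}

\begin{proof}
For nonsingular $N$, the matrix $\left[\begin{smallmatrix}0&N\\N^H&Y\end{smallmatrix}\right]$ has equally many positive and negative eigenvalues, and its inverse is
\begin{equation}\label{hyp}
\bb-N^{-H}YN^{-1}&N^{-H}\\N^{-1}&0\eb .
\end{equation}
For part 1, eliminate either the first block or the last two blocks of $\left[\begin{smallmatrix}R&B^H&0\\B&0&N\\0&N^H&Y\end{smallmatrix}\right]$. For part 2, first eliminate $\Ran M$. This leaves $\left[\begin{smallmatrix}0&F_0\\F_0^H&Y-F^HM^\dagger F\end{smallmatrix}\right]$, where $F_0$ maps onto $\Ker M$ and has kernel $\mathcal Y$. Then eliminate $\Ker M\oplus\mathcal Y^\perp$, using the zero block in \eqref{hyp}. For part 3, the Schur complement of $M_t$ on $\Ker M$ is $tE|_{\Ker M}+O(t^2)$.
\end{proof}

\begin{Lemma}\label{fred}
Let $\mathcal T$ be a bounded self-adjoint Fredholm operator and $\mathcal P$ an orthogonal projection with $\Ker\mathcal T\cap\Ker\mathcal P=\{0\}$. Then $\mathcal T+\varepsilon\mathcal P$ is invertible for all small $\varepsilon>0$.
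\end{Lemma}

\begin{proof}
The Schur complement on the finite-dimensional space $\Ker\mathcal T$ is $\varepsilon\mathcal P|_{\Ker\mathcal T}+O(\varepsilon^2)$, and $\mathcal P|_{\Ker\mathcal T}>0$.
\end{proof}

\begin{Lemma}\label{select}
Let $\Omega\subseteq[0,1]\times\mathbb H_l$ be relatively open, with nonempty path-connected fibers $\Omega_t$. Then there is a continuous function $t\mapsto Y(t)\in\Omega_t$ with any prescribed values $Y(0)\in\Omega_0$ and $Y(1)\in\Omega_1$.
\end{Lemma}

\begin{proof}
By compactness there is a partition $0=t_0<\dots<t_s=1$ such that a constant selection exists on each $[t_{i-1},t_i]$. At each $t_i$, join the two adjacent values by a path in $\Omega_{t_i}$; at the endpoints one of these is the prescribed value. The path is compact, so it lies in $\Omega_t$ for all $t$ near $t_i$. Traverse it during a short interval next to $t_i$.
\end{proof}

\subsection{Conjugate polynomials and their symbols}

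Let $\sigma$ be an invertible indeterminate with $\sigma c=\bar c\sigma$ for $c\in\C$. This is the conjugate product of \cite{WZ}. We consider series $F=\sum_{j\in\mathbb Z}F_j\sigma^j$ with absolutely summable coefficients $F_j\in\C^{k\times l}$. A finite sum is a \emph{Laurent polynomial}, and a \emph{polynomial} if it has no negative powers. The \emph{adjoint} and the \emph{symbol} of $F$ are
\[
F^\sim:=\sum_j\sigma^{-j}F_j^H,\qquad F[z]:=\sum_j(F_j\oplus\overline{F_j})S^jz^j\in\C^{2k\times2l},\qquad\text{where } S:=\bb0&I\\I&0\eb .
\]
The adjoint reverses products, the symbol preserves them, and $F^\sim[z]=F[1/\bar z]^H$. The symbol of a block matrix is the block matrix of the symbols, up to fixed permutations that we suppress. With $Q:=I\oplus(-I)$, every symbol satisfies
\begin{equation}\label{sym}
F[-z]=QF[z]Q,\qquad F[\bar z]=S\,\overline{F[z]}\,S .
\end{equation}
Conversely, comparison of coefficients shows that every absolutely convergent Fourier series with these two symmetries is a symbol.

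The ring $\mathbb A$ of scalar polynomials has left and right division algorithms, so it is a principal ideal domain. The Jacobson--Teichm\"uller normal form therefore applies.

\begin{Lemma}[{\cite[Chapter 3]{Jacobson}}]\label{jac}
Every $k\times k$ matrix over $\mathbb A$ equals $U\operatorname{diag}(e_1,\dots,e_k)U'$, where $U,U'$ are invertible over $\mathbb A$ and $\mathbb Ae_j\mathbb A\subseteq e_i\mathbb A$ for $i<j$. The last entries $e_j$ may be zero.
\end{Lemma}

Let $\mathcal H$ be the Hardy space of vector power series $\sum_{j\ge0}y_jz^j$ with square summable coefficients. For a square Laurent polynomial $\Phi$, the Toeplitz operator $\mathcal T_\Phi$ on $\mathcal H$ multiplies by $\Phi[z]$ and deletes the negative powers.

\begin{Lemma}\label{wh}
Let $\Phi=\Phi^\sim$ be a Laurent polynomial whose symbol is nonsingular on the unit circle. Then $\mathcal T_\Phi$ is self-adjoint and Fredholm. If it is invertible, then $\Phi=V^\sim\Lambda V$, where $\Lambda$ is a constant nonsingular Hermitian matrix, $V$ and $V^{-1}$ are series without negative powers, and $V_0=I$.
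\end{Lemma}

\begin{proof}
We use the Gohberg--Krein theorem \cite[Chapters XXIII and XXIV]{GGK}. A Toeplitz operator whose rational symbol is finite and nonsingular on the circle is Fredholm. If it is invertible, the symbol has a unique factorization $\Phi_-(z)\Phi_c\Phi_+(z)$ with the following properties: $\Phi_c$ is constant, $\Phi_+^{\pm1}$ are rational without poles in $|z|\le1$, $\Phi_-^{\pm1}$ are rational without poles in $1\le|z|\le\infty$, and $\Phi_+(0)=\Phi_-(\infty)=I$.

Since $\Phi[z]$ is Hermitian on the circle, uniqueness gives $\Phi_-(z)=\Phi_+(1/\bar z)^H$ and $\Phi_c=\Phi_c^H$. Uniqueness also shows that $\Phi_c$ and $\Phi_+^{\pm1}$ inherit the symmetries \eqref{sym}. Hence they are symbols.
\end{proof}

\section{Zero-free factorizations with prescribed signature and degrees}\label{sec3}

Fix nonnegative integers $a=(a_1,\dots,a_k)$ and put $\Sigma:=\operatorname{diag}(\sigma^{a_1},\dots,\sigma^{a_k})$, so that $\Sigma^\sim=\Sigma^{-1}$.

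\begin{Definition}
\begin{enumerate}
\item A \emph{form of type $a$} is a $k\times k$ Laurent polynomial $\Psi=\Psi^\sim$ such that $\Sigma\Psi$ is a polynomial. Its $(i,j)$ entry thus involves only the powers from $-a_i$ to $a_j$.
\item A \emph{factor of type $a$} is a polynomial matrix $W$ with $k$ columns, the $j$th of degree at most $a_j$.
\item Such a factor is \emph{zero-free} if $W[z]$ is injective for all $z\in\C$ and $(W\Sigma^{-1})[\infty]$ is injective.
\end{enumerate}
\end{Definition}

Throughout this section $\Psi$ is a form of type $a$, possibly with identically singular symbol. For integers $\alpha,\beta\ge0$ we put $J:=I_\alpha\oplus(-I_\beta)$ and $r:=\alpha+\beta-k$, and we consider the conditions
\begin{subequations}\label{local}
\begin{align}
\pi(\Psi[z])+\zeta(\Psi[z])\le2\alpha,\qquad \nu(\Psi[z])+\zeta(\Psi[z])&\le2\beta &&(|z|=1),\label{local-a}\\
\dim\Ker(\Sigma\Psi)[z]&\le2r &&(|z|\le1).\label{local-b}
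\end{align}
\end{subequations}
We shall border $\Psi$ by $r$ rows and columns so that Lemma~\ref{wh} applies. Condition \eqref{local-b} provides the off-diagonal block and \eqref{local-a} the diagonal block.

\begin{Lemma}\label{gamma}
If \eqref{local-b} holds, there is a $k\times r$ Laurent polynomial $\Gamma$ such that $Z:=\Sigma\,[\Psi\ \ \Gamma]$ is a polynomial and $Z[z]$ has a rational right inverse without poles in $|z|\le1$.
\end{Lemma}

\begin{proof}
If $r\ge k$, take $\Gamma=\Sigma^{-1}[I\ \ 0]$. Otherwise write $\Sigma\Psi=U\operatorname{diag}(e_1,\dots,e_k)U'$ as in Lemma~\ref{jac}.

Suppose that the $2\times2$ matrix $e_i[z_0]$ is singular, where $|z_0|\le1$. We claim that $e_j[z_0]=0$ for all $j>i$. If $z_0=0$, then $e_i[0]=c\oplus\bar c$ must vanish, and the claim follows from $e_j\in e_i\mathbb A$. If $z_0\ne0$, choose $\xi\ne0$ with $\xi^He_i[z_0]=0$. Since $fe_j\in e_i\mathbb A$, we have $\xi^Hf[z_0]e_j[z_0]=0$ for every $f\in\mathbb A$. The values $f[z_0]$ for $f=1,\mathrm i,\sigma,\mathrm i\sigma$ span $\C^{2\times2}$, which proves the claim.

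Consequently $\dim\Ker(\Sigma\Psi)[z_0]\ge2(k-i)+1$, and \eqref{local-b} gives $i>k-r$. So $e_1[z],\dots,e_{k-r}[z]$ are invertible throughout the closed disk. With $\Gamma:=\Sigma^{-1}U\left[\begin{smallmatrix}0\\I_r\end{smallmatrix}\right]$, the matrix $U^{-1}Z\,((U')^{-1}\oplus I_r)$ contains $\operatorname{diag}(e_1,\dots,e_{k-r})\oplus I_r$ as a $k\times k$ submatrix. This yields the right inverse.
\end{proof}

\begin{Lemma}\label{delta}
Assume \eqref{local}, and let $\Gamma$ be as in Lemma~\ref{gamma}. There is an $r\times r$ Laurent polynomial $\Delta=\Delta^\sim$ such that
\[
\Phi:=\bb\Psi&\Gamma\\ \Gamma^\sim&\Delta\eb\qquad\text{satisfies}\qquad \In\Phi[z]=(2\alpha,2\beta,0)\quad(|z|=1).
\]
\end{Lemma}

\begin{proof}
For $|z|=1$, let $\Omega_z$ be the set of $Y\in\mathbb H_{2r}$ that give this inertia when put in place of $\Delta[z]$. The set $\{(z,Y)\mid Y\in\Omega_z\}$ is open. Let $(\pi,\nu,\zeta)=\In\Psi[z]$ and $Y_z:=\Gamma[z]^H\Psi[z]^\dagger\Gamma[z]$. As $Z[z]$ has full row rank, Lemma~\ref{inertia}(2) gives a subspace $\mathcal Y_z$ of dimension $2r-\zeta$ such that $Y\in\Omega_z$ if and only if
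\begin{equation}\label{fiber}
\In\big((Y-Y_z)|_{\mathcal Y_z}\big)=(2\alpha-\pi-\zeta,\ 2\beta-\nu-\zeta,\ 0).
\end{equation}
The numbers on the right are nonnegative by \eqref{local-a}, and their sum is $2r-\zeta$. Hence $\Omega_z$ is nonempty. It is path-connected, because the Hermitian forms of a given inertia are one orbit of the connected group $GL(\mathcal Y_z)$, and the other blocks of $Y$ are free.

The two symmetries \eqref{sym} are commuting involutions, and the arc from $1$ to $\mathrm i$ is a fundamental domain for them on the circle. At $z=1$ they require $\Delta[z]$ to commute with the antiunitary map $\kappa y=S\bar y$, for which $\kappa^2=I$. At $z=\mathrm i$ they require it to commute with $\kappa y=QS\bar y$, for which $\kappa^2=-I$. At both points $\Psi[z]$ and $\Gamma[z]$ intertwine the corresponding maps $\kappa$. Thus $Y_z$ commutes with $\kappa$, and $\mathcal Y_z$ is $\kappa$-invariant.

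If $\kappa^2=I$, an invariant subspace has an orthonormal basis of fixed vectors. If $\kappa^2=-I$, it has an orthonormal basis $y_1,\kappa y_1,y_2,\kappa y_2,\dots$; applied to the eigenspaces of $\Psi[\mathrm i]$, this shows that the numbers in \eqref{fiber} are then even. In both cases $\mathcal Y_z$ is an orthogonal sum of two $\kappa$-invariant subspaces of the dimensions in \eqref{fiber}. If $P_+$ and $P_-$ are the orthogonal projections onto them, then $Y_z+P_+-P_-$ lies in $\Omega_z$ and commutes with $\kappa$.

Lemma~\ref{select} gives a continuous selection on the arc with these endpoint values. By \eqref{sym} it extends to a continuous selection on the circle. Its Fej\'er means are Hermitian, satisfy \eqref{sym} and converge uniformly. A sufficiently late one is the symbol of the required $\Delta$.
\end{proof}

We can now prove the local--global principle.

\begin{Theorem}\label{factor}
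A form $\Psi$ of type $a$ can be written as $\Psi=W^\sim JW$ with a zero-free factor $W$ of type $a$ if and only if \eqref{local} holds.

Suppose in addition that the columns of the constant coefficient $\Psi_0$ indexed by $\{j\mid a_j=0\}$ are linearly independent. Then, under \eqref{local}, $W$ can be chosen so that $W_0^HJW_0$ is nonsingular.
\end{Theorem}

\begin{proof}
\emph{Necessity.} For $|z|=1$, the injective matrix $W[z]$ carries a subspace on which $\Psi[z]$ is nonnegative to one on which $J\oplus J$ is nonnegative. The same holds for nonpositive subspaces, and \eqref{local-a} follows. For $|z|\le1$, consider $\Sigma\Psi=\big((W\Sigma^{-1})^\sim J\big)W$. The symbol of the first factor is surjective, so its kernel has dimension $2r$. The symbol of the second is injective. This gives \eqref{local-b}.

\emph{Sufficiency.} Take $Z$ and $\Phi$ from the two lemmas, and let $Y(z)$ be the right inverse of $Z[z]$. By the definition of $Z$,
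\begin{equation}\label{col}
\Phi\bb I\\0\eb=Z^\sim\Sigma .
\end{equation}
Write the elements of $\mathcal H$ as $y=(w,w')$ in accordance with the blocks of $\Phi$, and let $\mathcal Py:=(0,w')$. For $y=(w,0)$, equation \eqref{col} gives
\begin{equation}\label{back}
\Sigma[z]w(z)=Y(z)^H\,\Phi[z]y(z)\qquad(|z|=1),
\end{equation}
and $Y(z)^H$ has no positive powers of $z$. If $\mathcal T_\Phi y=0$, the right side of \eqref{back} has only negative powers. The left side has none, so $w=0$. By Lemma~\ref{fred}, $\mathcal T_\Phi+\varepsilon\mathcal P$ is invertible for small $\varepsilon>0$.

Replace $\Delta$ by $\Delta+\varepsilon I$ for such an $\varepsilon$, small enough to preserve the inertia of $\Phi[z]$ on the circle. Then \eqref{col} still holds and $\mathcal T_\Phi$ is invertible. Lemma~\ref{wh} gives $\Phi=V^\sim\Lambda V$. Since $\Lambda\oplus\overline\Lambda$ has inertia $(2\alpha,2\beta,0)$, we have $\Lambda=\Xi^HJ\Xi$ with $\Xi$ nonsingular. Put
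\[
W:=\Xi V\bb I\\0\eb .
\]
Then $W^\sim JW=\Psi$, the series $W$ has no negative powers, and $W[z]$ is injective for $|z|\le1$. By \eqref{col},
\[
W\Sigma^{-1}=\Xi\Lambda^{-1}(V^{-1})^\sim Z^\sim .
\]
The right side has no positive powers, and its symbol is injective for $1\le|z|\le\infty$. Hence $W$ is a zero-free factor of type $a$.

\emph{The last assertion.} Let $\mathcal H_1:=\{(w,w')\in\mathcal H\mid w'(0)=0\}$. It has finite codimension and is invariant under $\mathcal P$, and the compression of $\mathcal T_\Phi$ to it is Fredholm. Consider this compression before the change of $\Delta$, and let $y=(w,0)$ lie in its kernel. Then $\Phi[z]y$ has no positive powers, and the constant term of $\Psi[z]w$ vanishes. By \eqref{back}, $w$ is a constant vector supported on the coordinates with $a_j=0$. Thus $(\Psi_0\oplus\overline{\Psi_0})w=0$, and $w=0$ by hypothesis. By Lemma~\ref{fred} we may take $\varepsilon$ so that the compression also becomes invertible.

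Now $W_0^HJW_0$ is the leading $k\times k$ block $\Lambda_{11}$ of $\Lambda$. Suppose that $(\Lambda_{11}\oplus\overline{\Lambda_{11}})w_0=0$, and put $y:=V[z]^{-1}(w_0,0)$. Since $V[0]=I$, we have $y\in\mathcal H_1$. The function $\Phi[z]y=(V^\sim\Lambda)[z](w_0,0)$ has no positive powers, and the first block of its constant term is zero. So $y$ lies in the kernel of the compression, and $w_0=0$.
\end{proof}

\section{The attainable inertias: $\mathbb I_{\rm ob}$ and $\mathbb I$}\label{sec4}

\subsection{An auxiliary form}

In this section $k=2n$ and $\Sigma=I_n\oplus\sigma I_n$. We apply Theorem~\ref{factor} to
\begin{equation}\label{psi}
\Psi:=\bb-G&A\sigma-I\\ \sigma^{-1}A^H-I&\overline H\eb .
\end{equation}
We have $\Psi[z]=K(z)$ and $(\Sigma\Psi)[z]=(I\oplus S)L(z)$. The first $n$ columns of $\Psi_0$ are independent, so the additional hypothesis of Theorem~\ref{factor} holds. For $X\in\mathbb H_n$ define
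\[
P:=\bb0&\sigma I\\I&0\\0&I\eb,\qquad
M_X:=\bb H-X&A^H&0\\A&-G&-I\\0&-I&\overline X\eb,\qquad
N_X:=\bb-G&-I\\-I&\overline X\eb .
\]
The factors of type $a$ are exactly the products $W=CP$ with $C$ constant.

\begin{Lemma}\label{gram}
\begin{enumerate}
\item A matrix $M\in\mathbb H_{3n}$ satisfies $P^\sim MP=\Psi$ if and only if $M=M_X$ for some $X\in\mathbb H_n$. If $M_X=C^HJC$ and $W=CP$, then $W_0^HJW_0=N_X$.
\item $N_X$ is nonsingular if and only if $X\in\dom$. In that case
\begin{gather}
\pi(M_X)=p(X)+n-\pi(R),\qquad \nu(M_X)=q(X)+n-\nu(R),\label{shift}\\
\Ker M_X=\{(x,\overline XT_Xx,T_Xx)\mid x\in\Ker\D(X)\}.\label{ker}
\end{gather}
\item Let $X\in\dom$ and $M_X=C^HJC$. Let $\U\subseteq\Ker\D(X)$ correspond to $\Ker C\subseteq\Ker M_X$ under \eqref{ker}. Then $CP$ is zero-free if and only if $\U$ contains no nonzero $\tau_X$-invariant subspace.
\end{enumerate}
\end{Lemma}

\begin{proof}
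1. In blocks, $P^\sim MP=\Psi$ reads
\[
M_{22}=-G,\qquad M_{21}\sigma+M_{23}=A\sigma-I,\qquad \overline{M_{11}}+M_{33}+M_{31}\sigma+\sigma^{-1}M_{13}=\overline H .
\]
This means $M=M_X$ with $X=\overline{M_{33}}$. The second statement holds because $P_0=\left[\begin{smallmatrix}0\\I_{2n}\end{smallmatrix}\right]$.

2. Lemma~\ref{inertia}(1) gives $\In N_X+\In R=(n,n,0)+\In R_X$. If $X\in\dom$, the last two block rows of $M_X$ annihilate $(x,\mu,y)$ exactly when $y=T_Xx$ and $\mu=\overline Xy$. The first block row then gives $\D(X)x$. So $\D(X)$ is the Schur complement of $N_X$, and \eqref{shift} and \eqref{ker} follow.

3. The matrix $P[z]$ is injective. Its range consists of the pairs $\big((x,\mu,y),(x',\mu',y')\big)$ with $x=zy'$ and $x'=zy$. The matrix $(P\Sigma^{-1})[\infty]$ is injective as well, and its range is given by $y=y'=0$. A pair lies in $\Ker C\oplus\Ker\overline C$ if and only if
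\[
(x,x')\in\U\oplus\overline\U,\qquad y=T_Xx,\qquad y'=\overline{T_X}x',\qquad \mu=\overline Xy,\qquad \mu'=Xy' .
\]
Hence $CP$ is zero-free if and only if $\mathbf T:=\left[\begin{smallmatrix}0&\overline{T_X}\\T_X&0\end{smallmatrix}\right]$ has no eigenvector in $\U\oplus\overline\U$; the point $z$ corresponds to the eigenvalue $1/z$. The largest $\mathbf T$-invariant subspace of $\U\oplus\overline\U$ is $\U_\infty\oplus\overline{\U_\infty}$, where $\U_\infty:=\{x\mid\tau_X^jx\in\U\text{ for all }j\ge0\}$ is the largest $\tau_X$-invariant subspace of $\U$.
\end{proof}

We also need the following identity, valid for $X,X+Y\in\dom$:
\begin{equation}\label{diff}
\D(X+Y)=\D(X)+T_X^H\overline Y(I+G_X\overline Y)^{-1}T_X-Y,\qquad G_X:=(I+G\overline X)^{-1}G=BR_X^{-1}B^H .
\end{equation}
It follows from $\mathcal R(X+Y)-\mathcal R(X)=T_X^H\overline YT_{X+Y}$ and $I+G(\overline X+\overline Y)=(I+G\overline X)(I+G_X\overline Y)$.

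\subsection{The set $\mathbb I_{\rm ob}$}

\begin{Theorem}\label{main}
Consider any CDARE \eqref{cdare}, and let $p,q$ be integers. There is an observable $X\in\dom$ with $p(X)=p$ and $q(X)=q$ if and only if
\[
p\ge p_*,\qquad q\ge q_*,\qquad r_*\le p+q-m\le n,
\]
where $p_*,q_*,r_*$ are defined in \eqref{stars}.
\end{Theorem}

\begin{proof}
Put $\alpha:=p+n-\pi(R)$ and $\beta:=q+n-\nu(R)$, so that $r=\alpha+\beta-2n=p+q-m$. For the form \eqref{psi}, the conditions \eqref{local} say exactly that $p\ge p_*$, $q\ge q_*$ and $r\ge r_*$. They imply $\alpha,\beta\ge0$.

Let $X$ be observable with the given pair. Then $r=\rank\D(X)\le n$. By \eqref{shift}, $M_X=C^HJC$ with $\Ker C=\Ker M_X$. By Lemma~\ref{gram}, $CP$ is a zero-free factor of $\Psi$, and Theorem~\ref{factor} gives \eqref{local}.

Conversely, assume the inequalities. Call a pair $(X,\U)$ \emph{admissible} if $X\in\dom$, the subspace $\U\subseteq\Ker\D(X)$ contains no nonzero $\tau_X$-invariant subspace, and
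\begin{equation}\label{adm}
p(X)+d\le p,\qquad q(X)+d\le q,\qquad\text{where } d:=\dim\Ker\D(X)-\dim\U .
\end{equation}
Theorem~\ref{factor} gives a zero-free factor $W=CP$ with $W_0^HJW_0$ nonsingular. By Lemma~\ref{gram}, $C^HJC=M_X$ for some $X\in\dom$; take $\U$ as in part 3 of that lemma. The form induced by $M_X$ on $\C^{3n}/\Ker C$ has nullity $d$, and $C$ embeds it isometrically in the form $J$. Thus $\pi(M_X)+d\le\alpha$ and $\nu(M_X)+d\le\beta$, which is \eqref{adm}. So admissible pairs exist.

Choose one with $\dim\U$ minimal. If $d=0$ and both inequalities in \eqref{adm} are equalities, we are done. Otherwise $p(X)+q(X)+d<p+q\le m+n$. Since
\[
p(X)+q(X)+d+\dim\U=m+n,
\]
it follows that $\U\ne\{0\}$. The same identity turns \eqref{adm} into
\begin{equation}\label{adm2}
q(X)+\dim\U\ge m+n-p,\qquad p(X)+\dim\U\ge m+n-q .
\end{equation}

As $\tau_X\U\not\subseteq\U$, we can choose $w\in\U^\perp$ that is not orthogonal to $\tau_X\U$ and, if $d>0$, not orthogonal to $\Ker\D(X)$. Put $v:=T_X^H\overline w$, so that $v^Hx=\overline{w^H\tau_Xx}$. Then $\U':=\U\cap v^\perp$ has dimension $\dim\U-1$. For $X_t:=X+tww^H$ with small real $t$, identity \eqref{diff} gives
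\[
\D(X_t)=\D(X)+\frac{t}{1+t\gamma}\,vv^H-t\,ww^H,\qquad \gamma:=\overline w^HG_X\overline w\in\mathbb R .
\]
Hence $\U'\subseteq\Ker\D(X_t)$. The subspace $\U'$ contains no nonzero $\tau_{X_t}$-invariant subspace, because this amounts to the injectivity of the real-linear map $x\mapsto(\tau_{X_t}^jx\bmod\U')_{0\le j\le n}$, which is an open condition. The inertia of $R_{X_t}$ is constant for small $t$.

It remains to retain \eqref{adm2}. Apply Lemma~\ref{inertia}(3) with $E=vv^H-ww^H$. If $d>0$, the functionals $v^H$ and $w^H$ are independent on $\Ker\D(X)$, since $w^H$ vanishes on $\U$ and $v^H$ does not. So $E$ is indefinite there, and $p(X_t)>p(X)$ and $q(X_t)>q(X)$ for small $t\ne0$. If $d=0$, then $E$ is nonzero and positive semidefinite there. By the choice of the sign of $t$ we can increase either of $p(X)$ and $q(X)$ without decreasing the other. This suffices, because one of the inequalities \eqref{adm2} is then strict.

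In both cases $(X_t,\U')$ is admissible, contrary to the minimality of $\dim\U$.
\end{proof}

Whenever the matrices of Theorem~\ref{main} exist, they form a smooth family.

\begin{Proposition}
If $(p,q)\in\mathbb I_{\rm ob}$ and $r=p+q-m$, the observable matrices with this pair form a real-analytic manifold of dimension $r(2n-r)$.
\end{Proposition}

\begin{proof}
The Hermitian matrices of rank $r$ form a manifold of dimension $r(2n-r)$. Its normal space at $\D(X)$ consists of the $E\in\mathbb H_n$ with $\Ran E\subseteq\Ker\D(X)$. By \eqref{diff}, the derivative of $\D$ is $Y\mapsto T_X^H\overline YT_X-Y$. If such an $E$ is orthogonal to its range, then $E=\overline{T_XET_X^H}$. Thus $\Ran E\subseteq\tau_X\Ran E$, with equality by dimension, and observability forces $E=0$. So $\D$ is transversal to the manifold at $X$. Finally, observability is an open condition, and $(p(X),q(X))$ is locally constant where $\rank\D(X)=r$.
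\end{proof}

\subsection{The set $\mathbb I$ and the least rank of the residual}

The first part of the next result is the easy necessary condition. The second extends the exclusion theorem of \cite{Chiang} to every inertia, by the same congruence idea.

\begin{Proposition}\label{bounds}
\begin{enumerate}
\item Every CDARE satisfies $\mathbb I\subseteq\mathbb I_0$ and $p_0+q_0-m\le\varrho\le\max\{r_*,\,p_*+q_*-m\}$.
\item If $X$ is a solution, then $(\pi_z,\nu_z,\zeta_z)=2\In(R_X)$ at all but finitely many points of the unit circle. In particular, $\In(R_X)$ is the same for all solutions.
\end{enumerate}
\end{Proposition}

\begin{proof}
1. On the circle $K(z)=P[z]^H(M_X\oplus\overline{M_X})P[z]$. With \eqref{shift} this gives $\pi_z\le2p(X)$ and $\nu_z\le2q(X)$, and hence the inclusion and the lower bound. The upper bound follows from Theorem~\ref{main} if it is at most $n$, and is trivial otherwise.

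2. Here $M_X=C^HJC$ with $C$ of $2n$ rows. The factor $W=CP$ is square, and $W_0^HJW_0=N_X$ is nonsingular. So $\det W[z]$ has finitely many zeros, and at all other points of the circle $K(z)$ is congruent to $J\oplus J$. Now use \eqref{shift}.
\end{proof}

The second main result shows that these necessary conditions are essentially sufficient.

\begin{Theorem}\label{simple}
\begin{enumerate}
\item Suppose that $\det L\not\equiv0$ and that its zeros in $|z|\le1$ are simple. Then $p_0+q_0\ge m$, and every $(p,q)\in\mathbb I_0$ with $p+q>m$ belongs to $\mathbb I$. If $p_0+q_0>m$, then $\mathbb I=\mathbb I_0$ and $\varrho=p_0+q_0-m$. If $p_0+q_0=m$, then $\varrho\le1$.
\item For an open dense set of coefficients $(A,B,R,H)$ we have $\mathbb I=\mathbb I_0$ and $\varrho=p_0+q_0-m$.
\end{enumerate}
\end{Theorem}

\begin{proof}
1. Where $K(z)$ is nonsingular we have $\pi_z+\nu_z=2m$, so $p_0+q_0\ge m$. Simplicity gives $\zeta_z\le1$ and $r_*\le1$. At a zero on the circle, the real function $\det K(z)=z^{-2n}\det L(z)$ changes sign, so the single vanishing eigenvalue changes sign. Hence $\pi_z+\zeta_z$ at the zero equals the value of $\pi_z$ on one side of it, and likewise for $\nu_z$. Thus $p_*=p_0$ and $q_*=q_0$. Apply Theorem~\ref{main} and Proposition~\ref{bounds}.

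2. Let $\mathcal O$ be the set of coefficients for which $\det L$ has $4n$ distinct zeros and $(\mathbf A,\mathbf G)$ is controllable. On $\mathcal O$ the matrix $A$ is nonsingular. The complement of $\mathcal O$ is given by real polynomial equations. Moreover $\mathcal O\ne\emptyset$: take $A$ diagonal with distinct entries in $(0,1)$, $H=0$, $R=I$ and all entries of $B$ equal to $1$. So $\mathcal O$ is open and dense.

Let $\mathcal O_1\subseteq\mathcal O$ be the open set where $\det K$ changes sign on the circle. There $p_0+q_0>m$, and part 1 applies. On $\mathcal O\setminus\mathcal O_1$ the matrix $K(z)$ is nonsingular on the circle. Let $\mathcal O_2\subseteq\mathcal O\setminus\mathcal O_1$ be the open set where $\mathcal T_\Psi$ is invertible. There $\Psi=V^\sim\Lambda V$ by Lemma~\ref{wh}, and $V\Sigma^{-1}=\Lambda^{-1}(V^{-1})^\sim(\Sigma\Psi)^\sim$ has no positive powers. So $V$ is a factor of type $a$. Lemma~\ref{gram} gives $X$ with $N_X=\Lambda$ and $\rank M_X=2n$, that is, a solution. Its pair can only be $(p_0,q_0)$, and part 1 supplies the rest of $\mathbb I_0$.

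It remains to show that $\mathcal O_2$ is dense in $\mathcal O\setminus\mathcal O_1$. Replacing $H$ by $H+\varepsilon I$ adds to $\mathcal T_\Psi$ the multiple $\varepsilon$ of the projection onto the second block. If $(\sum_j\mu_jz^j,0)\in\Ker\mathcal T_\Psi$, then $\mathbf G\mu_j=0$ and $\mathbf A^H\mu_{j+1}=\mu_j$ for all $j\ge0$. The $\mu_j$ then span an $\mathbf A^H$-invariant subspace of $\Ker\mathbf G$, so they vanish by controllability. Lemma~\ref{fred} completes the proof.
\end{proof}

Under the hypothesis of part 1,
\[
p_0+q_0-m=\Big\lceil\tfrac12\max_{|z|=1}\nu_z\Big\rceil-\Big\lfloor\tfrac12\min_{|z|=1}\nu_z\Big\rfloor .
\]
So the rank needed to restore solvability depends on how far the inertia of the Popov function varies, and not on how many eigenvalues lie on the unit circle. Example~\ref{ex1} shows that the exception at $p+q=m$ cannot be removed.

\begin{Remark}\label{deflate}
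Every $X\in\dom$ that is not a solution gives an observable matrix of a CDARE of order at most $n$. Let $\mathcal S$ be the largest $\tau_X$-invariant subspace of $\Ker\D(X)$, and let the columns of $U$ be an orthonormal basis of $\mathcal S^\perp$. Let $\D'$ be the residual map for the coefficients
\[
A'=U^TT_XU,\qquad B'=U^TB,\qquad R'=R_X,\qquad H'=U^H\D(X)U .
\]
Since $U^TT_X=A'U^H$, identity \eqref{diff} gives $\D(X+UYU^H)=U\D'(Y)U^H$. Also $R_{X+UYU^H}=R'_Y$, and $Y=0$ is observable for the new equation. Apart from the pair of the solutions, $\mathbb I$ is therefore the union of the polygons \eqref{answer} of these reduced equations.
\end{Remark}

\section{The standard complex and real settings}\label{sec5}

In this section $\sigma$ commutes with the scalars and $F[z]=\sum_jF_jz^j$, which we write as $F(z)$. The Riccati map is $\mathcal R(X)=A^HX(I+GX)^{-1}A+H$, with $R_X=R+B^HXB$ and $\tau_X=T_X=(I+GX)^{-1}A$. The matrices $K$ and $L$ are formed with $A,G,H$ in place of $\mathbf A,\mathbf G,\mathbf H$.

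\begin{Theorem}\label{standard}
Theorems~\ref{factor} and \ref{main} hold in this setting, with the factors $2$ and $\frac12$ deleted from \eqref{counts}, \eqref{stars} and \eqref{local}. If the coefficients are real, then $W$ and $X$ can be chosen real.
\end{Theorem}

\begin{proof}
The symmetries \eqref{sym} are absent in the complex case and become $F(\bar z)=\overline{F(z)}$ in the real case. Lemma~\ref{wh} is proved as before. In Lemma~\ref{gamma} we use the Smith form: $e_i(z_0)=0$ gives a kernel of dimension at least $k-i+1$, so again $i>k-r$.

In Lemma~\ref{delta} the fibers are nonempty and path-connected for the same reason as before. In the complex case we apply Lemma~\ref{select} once around the circle, with equal endpoint values. In the real case we apply it to the upper half circle with real endpoint values, which exist because $\Psi(\pm1)$ and $\Gamma(\pm1)$ are real. In Lemma~\ref{gram}(3), $\mathbf T$ and $\U\oplus\overline\U$ are replaced by $T_X$ and the complex span of $\U$. All other steps are unchanged after the conjugations are dropped; in the real case $\Xi$ and $w$ are taken real.
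\end{proof}

Over $\C$, semisimple zeros can be divided out one at a time. This yields an indefinite Fej\'er--Riesz theorem with sharp size and degrees, in which the factor may have zeros.

\begin{Theorem}\label{semisimple}
Let $\Psi(z)$ be a complex form of type $a$ such that $\det(\Sigma\Psi)(0)\ne0$ and $\Psi^{-1}$ has at most simple poles in $\C\setminus\{0\}$. Then $\Psi=W^\sim(I_\alpha\oplus-I_\beta)W$ for some complex factor $W$ of type $a$ if and only if $\pi(\Psi(z))\le\alpha$ and $\nu(\Psi(z))\le\beta$ for all $|z|=1$.
\end{Theorem}

\begin{proof}
Necessity is clear. For sufficiency we use induction on $\sum a_j$. Let $\lambda\ne0$ be a zero of $\det\Psi$. The pairing
\begin{equation}\label{pairing}
\eta^H\Psi'(\lambda)\xi,\qquad \xi\in\Ker\Psi(\lambda),\quad \eta\in\Ker\Psi(1/\bar\lambda)=\Ker\Psi(\lambda)^H,
\end{equation}
is nondegenerate. Otherwise $\Psi(z)(\xi+(z-\lambda)\xi_1)=O((z-\lambda)^2)$ for some $\xi\ne0$ and $\xi_1$, and the pole would not be simple.

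Call $\xi\in\Ker\Psi(\lambda)$ \emph{removable} if $\xi_j\ne0$ for some $j$ with $a_j>0$ and, in case $|\lambda|=1$, also $\xi^H\Psi'(\lambda)\xi=0$. The submatrix of $\Psi$ indexed by $\{j\mid a_j=0\}$ is constant, so \eqref{pairing} vanishes on vectors supported there. Hence a removable vector exists at $\lambda$ or at $1/\bar\lambda$ whenever $|\lambda|\ne1$. One also exists if $|\lambda|=1$ and the Hermitian form $\mathrm i\lambda\Psi'(\lambda)|_{\Ker\Psi(\lambda)}$ is indefinite, because its neutral vectors then span the kernel.

Suppose that no removable vector exists. Then all zeros lie on the circle, and at each of them this form is definite. By Lemma~\ref{inertia}(3) and the hypothesis, $\pi+\zeta\le\alpha$ and $\nu+\zeta\le\beta$ hold for $\Psi(z)$ on the whole circle. Adding them gives $\zeta\le\alpha+\beta-k$ there, and $\Sigma\Psi$ is nonsingular in the open disk. Theorem~\ref{standard} provides $W$.

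Now let $\xi\in\Ker\Psi(\lambda)$ be removable. Among the indices with $\xi_j\ne0$, choose $j$ with $a_j$ largest. Let $\Theta^{-1}$ be the identity matrix with its $j$th column replaced by $\xi/(z-\lambda)$. Then $\Theta$ is the identity matrix with its $j$th column replaced by $\big((z-\lambda)u_j-\sum_{i\ne j}\xi_iu_i\big)/\xi_j$, where the $u_i$ are the unit vectors. Put $\Psi_1:=(\Theta^{-1})^\sim\Psi\Theta^{-1}$.

The vector $\Psi(z)\xi$ vanishes at $\lambda$. The scalar $\xi^H\Psi(z)\xi$ vanishes at $\lambda$ and $1/\bar\lambda$, and doubly if these coincide. So $\Psi_1$ is a form whose type is obtained from $a$ by lowering $a_j$ by one. With $\Sigma_1$ the corresponding diagonal matrix,
\[
\det(\Sigma_1\Psi_1)=\frac{|\xi_j|^2\det(\Sigma\Psi)}{(z-\lambda)(1-\bar\lambda z)},\qquad \Psi_1^{-1}=\Theta\Psi^{-1}\Theta^\sim .
\]
Thus $\Psi_1$ inherits the hypotheses. It satisfies the inertia bounds by congruence for $z\ne\lambda$, and at $\lambda$ by continuity. By induction it has a factor $W_1$, and $W:=W_1\Theta$ is a factor of $\Psi$. It has type $a$ by the choice of $j$.
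\end{proof}

\begin{example}
The condition on the poles cannot be dropped. Let $f=(z-1)(z^{-1}-1)$, $\Psi=\left[\begin{smallmatrix}0&f\\f&1\end{smallmatrix}\right]$, $a=(1,1)$ and $\alpha=\beta=1$. The other hypotheses and the inertia bounds hold. Suppose that $W=[w_1\ w_2]$ is a factor of type $a$ with $W^\sim JW=\Psi$. Then $W(1)$ is singular and $\Ker W(1)\subseteq\Ker\Psi(1)$, so $w_1=(z-1)c$ with $c$ constant. We get $c^HJc=0$ and $c^HJw_2(z)=z-1$. Hence $w_2(1)$ is a multiple of the neutral vector $c$, which contradicts $\Psi_{22}=1$.
\end{example}

\section{Concluding remarks}\label{sec6}

For every CDARE with nonsingular $R$, we have determined the inertias of $R_X\oplus\D(X)$ over the observable matrices $X$. The answer depends only on pointwise data, and it comes from a factorization theorem that fixes the signature and the degrees together. For simple eigenvalues it settles all pairs except that of the solutions, and for an open dense set of coefficients it settles that pair too.

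Two questions are not answered here. For multiple eigenvalues, Remark~\ref{deflate} describes $\mathbb I$ only through reduced equations, and Example~\ref{ex1} shows that a general criterion must use more than the numbers \eqref{counts}. We have also not determined how a pair $(p,q)$ can be divided between $R_X$ and the residual when both $p$ and $q$ are positive.

\begin{thebibliography}{99}
\bibitem{Chiang} C.-Y. Chiang, On the existence of extremal solutions for the conjugate discrete-time Riccati equation, arXiv:2411.01546, 2024.
\bibitem{CF} C.-Y. Chiang and H.-Y. Fan, Inheritance properties of the conjugate discrete-time algebraic Riccati equation, Linear Algebra Appl. (2024); arXiv:2212.01966.
\bibitem{FC} H.-Y. Fan and C.-Y. Chiang, On the maximal solution of the conjugate discrete-time algebraic Riccati equation, Appl. Math. Lett. 135 (2023), 108438.
\bibitem{GGK} I. Gohberg, S. Goldberg and M. A. Kaashoek, Classes of Linear Operators, Vol. II, Birkh\"auser, 1993.
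\bibitem{GLR} I. Gohberg, P. Lancaster and L. Rodman, Factorization of selfadjoint matrix polynomials with constant signature, Linear Multilinear Algebra 11 (1982), 209--224.
\bibitem{Jacobson} N. Jacobson, The Theory of Rings, American Mathematical Society, 1943.
\bibitem{Kissi} K. Kissi, Solvability of matrix Riccati inequalities, arXiv:1505.04861, 2015.
\bibitem{LR} P. Lancaster and L. Rodman, Algebraic Riccati Equations, Oxford University Press, 1995.
\bibitem{LS} C.-K. Li and N.-S. Sze, Canonical forms, higher rank numerical ranges, totally isotropic subspaces, and matrix equations, Proc. Amer. Math. Soc. 136 (2008), 3013--3023.
\bibitem{LMP} A. Lindquist, G. Michaletzky and G. Picci, Zeros of spectral factors, the geometry of splitting subspaces, and the algebraic Riccati inequality, SIAM J. Control Optim. 33 (1995), 365--401.
\bibitem{Maddocks} J. H. Maddocks, Restricted quadratic forms, inertia theorems, and the Schur complement, Linear Algebra Appl. 108 (1988), 1--36.
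\bibitem{Nikulin} V. V. Nikulin, Integral symmetric bilinear forms and some of their applications, Math. USSR Izv. 14 (1980), 103--167.
\bibitem{RR} A. C. M. Ran and L. Rodman, Factorization of matrix polynomials with symmetries, SIAM J. Matrix Anal. Appl. 15 (1994), 845--864.
\bibitem{Rantzer} A. Rantzer, On the Kalman--Yakubovich--Popov lemma, Systems Control Lett. 28 (1996), 7--10.
\bibitem{WZ} A.-G. Wu and Y. Zhang, Complex Conjugate Matrix Equations for Systems and Control, Springer, 2017.
\end{thebibliography}

\end{document}
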